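# Multilevel Incremental Policy Iteration for Two Classes of Unknown Smooth Systems: Stability and Performance without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper develops an incremental policy iteration algorithm for unknown discrete-time systems whose Jacobian is bounded and Lipschitz with known constants. The algorithm makes one policy update per sample. It needs no initial policy, no excitation condition, and no knowledge of the identification error or the disturbance level. On a compact invariant set, with a discounted Lipschitz cost and no disturbance, the incurred cost is $\varepsilon$-optimal at all but $O(\varepsilon^{-d/(2\alpha)})$ instants, for all $\varepsilon$ at once. Here $d$ is the state-input dimension and $\alpha$ is an explicit Hölder exponent. Apart from one borderline discount factor, this order is optimal when restarts are allowed. On the whole space, we assume a quadratic cost, a known bound $a\|x\|^2$ on the optimal value, and a discount factor in $(1-1/a,1]$. We also assume a known bound, with growth exponent $\varsigma<1$, on the deviation of the dynamics from an unknown linear map. The closed loop is then exponentially input-to-state stable from the first sample, and it is asymptotically optimal when undisturbed. For $\varsigma=1$ and large enough constants, no deterministic controller stabilizes the class.

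## I. Introduction

Policy iteration (PI) is a basic tool of adaptive dynamic programming, and its stability theory is well developed for known models. Undiscounted PI is analyzed in [2], starting from a stabilizing policy. With discounting, the initial policy only needs a finite cost, and stability follows after enough iterations [3]. The discount factor must then be large enough for stability but small enough for the initial policy.

Meng, Wang and Zhao [1] extended this approach to unknown Jacobian-Lipschitz systems on a compact set. Their incremental policy iteration (IPI) uses a locally linear model identified by recursive least squares (RLS). Their Theorems 1 and 2 assert near-optimality up to a term proportional to the model error, and practical stability after sufficiently many iterations. The error bound is assumed, as are conditions on the identified model. Moldenhauer et al. [4] obtain exponential stability under plant-model mismatch, but they need a given model with small proportional error. This leaves a question: *can incremental PI guarantee stability and optimality under assumptions on the plant alone?*

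Related guarantees exist in adaptive control and learning. Exponential stabilization by switching [5] and linear disturbance gains [6] are known for parametrized linear plants. Ho et al. [7] bound the number of violations of a control objective for compactly parametrized nonlinear plants, given a robust control oracle. Regret bounds cover one-step costs [8], finite-horizon Lipschitz systems [9], and finite-horizon smooth Markov decision processes [10]. Bounds valid for all accuracies at once are known for episodic problems [11]–[13]. To our knowledge, none of these works combines global robust stability with infinite-horizon optimality for a nonparametric class.

We answer the question for plants whose Jacobian is bounded and Lipschitz with known constants. The contributions are as follows.

- **i)** On a compact invariant set with a discounted Lipschitz cost, we remove the hypotheses of [1] on the identified model and the initial policy. The optimality error has a floor set only by the actual disturbance (Theorem 1). Under detectability, a value bound and a large enough discount factor, the same holds for stability (Theorem 2).
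- **ii)** On the whole space, we prove exponential input-to-state stability with a linear gain, including the learning transient (Theorem 3). Without disturbances, the relative suboptimality tends to zero. This needs a quadratic cost, a known quadratic value bound, a large enough discount factor, and a nonlinear part with a known sublinear power bound.
- **iii)** We prove matching limits (Theorem 4). The count in i) has the optimal order when restarts are allowed, except at one borderline discount factor. The thresholds on the discount factor, decay rate and growth exponent in ii) cannot be improved in general.

The algorithm differs from that of [1], and Section V shows why a change is needed. It replaces RLS by set-membership models [14], plans optimistically as in [9], and sorts the data into accuracy levels as in [12], [13]. Like the PI of [2], [3], it operates on functions of the state. We do not bound its computational cost, and our constants are conservative.

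## II. Preliminaries

### A. Notations

Norms are Euclidean or spectral, $\mathbb B$ is the closed unit ball, $\#$ denotes cardinality, and $v^+=\max\{v,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The empty set has diameter zero, and the supremum of a nonnegative function over it is zero.

### B. Model and cost function

The plant is
$$x_{k+1}=y_k:=f(z_k)+w_k,\qquad z_k=(x_k,u_k)\in Z:=\Omega\times\mathcal U\subseteq\mathbb R^d,\tag{1}$$
where $d=n_x+n_u$. The state is measured, while $f$ and the disturbance $w_k$ are unknown. For a known stage cost $\ell\ge0$, the cost incurred from time $k$ is
$$J_k:=\sum_{t\ge0}\gamma^t\ell(z_{k+t}).$$
Let $V_\gamma^\star(x)$ be the infimum of this cost over input sequences for the undisturbed plant started at $x$.

**Assumption 1.** The map $f$ is $C^1$ on a convex set containing $Z$, and $f(Z)\subseteq\Omega$. For known $L,M>0$, we have $\|Df\|\le L$, and $Df$ is $M$-Lipschitz. □

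Assumption 1 is in force throughout, together with one of the next two.

**Assumption 2 (Compact setting).** The set $Z\subseteq R\mathbb B$ is compact, $y_k\in\Omega$ for all $k$, and $\gamma\in(0,1)$. The cost satisfies $0\le\ell\le1$ and is $L_\ell$-Lipschitz in $x$. □

In this setting we also allow *restarts*: after $y_k$ is measured, $x_{k+1}$ may be replaced by any point of $\Omega$. The sum $J_k$ then stops at the next restart. Enlarging $L$ if necessary, we assume $\gamma L\ne1$. Unlike in [1], the input set does not depend on the state.

**Assumption 3 (Global setting).** We have $Z=\mathbb R^d$, $\ell(z)=\|z\|^2$ and $f(0)=0$. For known $a>1$, $b>0$, $\varsigma\in[0,1)$ and an unknown matrix $\Theta_\infty$,
$$V_\gamma^\star(x)\le a\|x\|^2,\qquad \|f(z)-\Theta_\infty z\|\le b\|z\|^\varsigma .$$
Moreover, $\kappa:=1-1/a<\gamma\le1$. □

Quadratic costs with positive definite state and input weights reduce to this form by a change of coordinates. Letting $\|z\|\to\infty$ gives $\|\Theta_\infty\|\le L$. Enlarging $L$ if necessary, we assume $L\ge2$.

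The following notation lets us treat both settings together. The exponent $\alpha$ is given in Lemma 1.

| | Compact | Global |
|---|---|---|
| $c(z)$ | $1+\ell(z)$ | $\lVert z\rVert^2$ |
| $s(z)$ | $R$ | $2L\lVert z\rVert$ |
| $V$ | $V_\gamma^\star+\frac1{1-\gamma}$ | $V_\gamma^\star$ |
| $\underline W(x),\ \overline W(x)$ | $\frac1{1-\gamma},\ \frac2{1-\gamma}$ | $\lVert x\rVert^2,\ a\lVert x\rVert^2$ |
| $p$ | $\frac d{2\alpha}$ | $\frac{d(2-\varsigma)}{2\alpha(1-\varsigma)}$ |

In both settings, $V(x)=\inf_u\{c(x,u)+\gamma V(f(x,u))\}$, and $V$ belongs to
$$\mathcal W:=\{W:\Omega\to\mathbb R\mid \underline W\le W\le\overline W\}.$$
Put $F^0(z):=\Omega\cap s(z)\mathbb B$ and $\mathsf M:=(1+M)^{d/2}$.

The letter $C$ denotes positive constants that depend only on the dimensions and the known constants above. In the compact setting they do not depend on $M$. Constants $C_d$ depend only on $d$.

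**Lemma 1.** There is a known $H\le C$ such that, whenever $s(z)>0$ and $y,y'\in F^0(z)$,
$$|V(y)-V(y')|\le Hc(z)\big(\|y-y'\|/s(z)\big)^\alpha.\tag{2}$$
In the compact setting, $\alpha=1$ if $\gamma L<1$, and $\alpha=\ln(1/\gamma)/\ln L$ if $\gamma L>1$. In the global setting, $\alpha=\ln(1/\kappa)/\ln(L/\kappa)$. □

*Proof.* In the compact setting, let $t=\|y-y'\|>0$. Applying the same inputs from both states gives
$$|V(y)-V(y')|\le\sum_{k\ge0}\gamma^k\min\{1,L_\ell L^kt\}.$$
If $\gamma L<1$, this is at most $L_\ell t/(1-\gamma L)$. If $\gamma L>1$ and $t\le1$, split the sum at $K=\lceil\log_L(1/t)\rceil$. Since $L^Kt\le L$ and $\gamma^K\le t^\alpha$, it is at most
$$\Big(\frac{L_\ell L}{\gamma L-1}+\frac1{1-\gamma}\Big)t^\alpha .$$
This bound is trivial for $t>1$. As $c\ge1$, (2) follows.

In the global setting we truncate the horizon, as in [4, Proposition 3]. Write $s=s(z)$ and $t=\|y-y'\|/s>0$. If $t>1$, the left side of (2) is at most $as^2$, so suppose $t\le1$.

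An optimal input sequence from $y'$ exists, because the cost has compact sublevel sets in the product topology. Along its trajectory, $\gamma V(x'_{k+1})\le\kappa V(x'_k)$, and hence $\gamma^k\|x_k'\|^2\le a\kappa^ks^2$. Apply its first $K$ inputs from $y$, and bound the remaining cost by Assumption 3. The two trajectories differ by at most $L^kts$ at time $k$, so
$$\frac{V(y)-V(y')}{s^2}\le\sum_{k<K}\big(2\sqrt a\,L^kt+L^{2k}t^2\big)+2a\big(a\kappa^K+L^{2K}t^2\big).$$
Take the largest $K$ with $L^Kt\le\kappa^K$. Since $L\ge2$, the right side is at most $7a^2\kappa^K\le7a^2t^\alpha/\kappa$. By symmetry, (2) holds with $H=28a^2L^2/\kappa$. ∎

## III. Problem Formulation

### A. Multilevel incremental policy iteration

For $j\ge0$, define
$$\tau_j:=\frac{2^{-j}}{16(d+1)},\qquad\omega_j:=H2^{\alpha(1-j)},\qquad\tau_\infty=\omega_\infty=0.$$
Each level $j\ge1$ has a memory $\mathcal D^j$ of measured pairs $(z',y')$. Let $F^j(z)$ be the set of $y\in F^0(z)$ for which some matrix $\Theta$ with $\|\Theta\|\le L$ satisfies
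$$\|y-y'-\Theta(z-z')\|\le\tfrac M2\|z-z'\|^2+\tau_j\big(s(z)+s(z')\big)\tag{3}$$
for all $(z',y')\in\mathcal D^j$. With $\Theta=[A\ B]$, this is the incremental model $\Delta y=A\Delta x+B\Delta u$, up to its Taylor remainder and a tolerance.

In the global setting, membership in $F^j(z)$ also requires matrices $\Theta',\Theta''$ of norm at most $L$ with
$$\|y'-\Theta'z'\|\le\tfrac M2\|z'\|^2+\tau_js(z'),\qquad\|y'-\Theta''z'\|\le b\|z'\|^\varsigma+\tau_js(z')\tag{4}$$
for all $(z',y')\in\mathcal D^j\cup\{(z,y)\}$.

Level $j$ *resolves* $z$ if $\operatorname{diam}F^j(z)\le2^{1-j}s(z)$. Level $0$ always does. The *depth* $\jmath(z)\in\{0,1,\dots,\infty\}$ is the supremum of those $j$ for which levels $0,\dots,j$ all resolve $z$. With $G^j(z):=\bigcap_{i\le j}F^i(z)$, define
$$QW(z):=\sup_{j\in\mathbb Z,\ 0\le j\le\jmath(z)}e^{-\omega_j}\Big[c(z)+\gamma\sup_{y\in G^j(z)}W(y)\Big].\tag{5}$$
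A subscript $k$ refers to the memories at the start of step $k$. Let $\Pi$ denote pointwise clipping to $[\underline W,\overline W]$.

**Algorithm 1: Multilevel IPI**

*Input:* any $W_0\in\mathcal W$ and any $m_k\in\{1,2,\dots,\infty\}$. In the global setting, also a rate $\mu<1$ and an integer $N$. The memories start empty and a counter starts at zero.

For $k=0,1,\dots$:

1. **Policy improvement.** Select $h_k$ such that $Q_kW_k(x,h_k(x))\le e^{\nu_k}\inf_uQ_kW_k(x,u)$ for all $x$, where $\nu_k=2^{-k}$.
2. **Policy evaluation.** With $S_kW:=\Pi[Q_kW(\cdot,h_k(\cdot))]$, set $W_{k+1}=S_k^{m_k}W_k$.
3. **Identification.** Apply $u_k=h_k(x_k)$ and put $j_k=\jmath_k(z_k)$. If $j_k<\infty$, add $(z_k,y_k)$ to $\mathcal D^{j_k+1}$.
4. **Supervision (global setting only).** Call $k$ a *failure* if $W_{k+1}(y_k)>\mu^2W_k(x_k)$, and count it. When the counter exceeds $N$, erase all memories and reset the counter.

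**Remark 1.** Step 1 is always feasible. Its infimum is finite and positive, except at $x=0$ in the global setting, where $u=0$ attains it. The map $S_k$ is a contraction by (10) below, and $m_k=\infty$ means taking its fixed point, which is exact policy evaluation. Step 4 follows the classical idea of switching when a decay test fails [5]. □

We next bound the number of samples that a level can receive. The first lemma is the determinant exchange argument of [15].

**Lemma 2.** Let $0<\xi\le P$. Let $v_k,g_k\in\mathbb R^D$, $k=1,\dots,n$, satisfy $\|v_k\|\le1$, $\|g_k\|\le P$, $|g_k^\top v_k|\ge2D\xi$, and $|g_k^\top v_i|\le\xi$ for $i<k$. Then $n\le D\log_2(P/\xi)$. □

*Proof.* Let $\Delta_k$ be the largest absolute determinant of $D$ vectors chosen from $v_1,\dots,v_k$ and the coordinate vectors scaled by $\xi/P$. Then $\Delta_0=(\xi/P)^D$ and $\Delta_n\le1$.

Expand $v_k$ in a basis attaining $\Delta_{k-1}$. Every basis vector $v$ satisfies $|g_k^\top v|\le\xi$, so some coefficient has modulus at least $2$. Replacing the corresponding basis vector by $v_k$ gives $\Delta_k\ge2\Delta_{k-1}$. ∎

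The second lemma is a bound of eluder-dimension type [16]. Its first step linearizes on small cells, as in [10]. Its second step removes the resulting logarithmic factor.

**Lemma 3.** Let $z_1,\dots,z_n\in r\mathbb B\subset\mathbb R^d$, $e_k\ge\eta>0$ and $\|g_k\|\le P$. Suppose that
$$|e_k+g_k^\top(z_i-z_k)|\le M\|z_i-z_k\|^2+\frac{\eta}{4(d+1)}\qquad(i<k).\tag{6}$$
Then $n\le C_d\big(1+(Mr^2+Pr)/\eta\big)^{d/2}$. □

*Proof.* Dividing $(e_k,g_k)$ by $e_k/\eta$ preserves the hypotheses, so assume $e_k=\eta$. Put $A_k(z)=\eta+g_k^\top(z-z_k)$ and $\xi=\eta/(2(d+1))$. Define $\varrho$ by $d(M+P/r)\varrho^2=\xi/2$, and tile $\mathbb R^d$ by cubic cells of side $\varrho$. The *class* of $k$ is the least integer $l\ge0$ with $\varrho\|g_k\|\le2^l\eta$.

*Points per cell.* On a cell with center $\bar z$, write $A_k(z)=\pi_k^\top v(z)$, where
$$v(z)=\Big(\frac12,\frac{z-\bar z}{\varrho\sqrt d}\Big),\qquad\pi_k=\big(2A_k(\bar z),\varrho\sqrt d\,g_k\big).$$
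For indices of class $l$ in this cell, $\|v(z_k)\|\le1$ and $\|\pi_k\|\le4\sqrt d\,2^l\eta$. Also $A_k(z_k)=2(d+1)\xi$, while $|A_k(z_i)|\le\xi$ for $i<k$ by (6). By Lemma 2, the cell holds at most $C_d(l+1)$ indices of class $l$. In particular, class $0$ has at most $C_d(1+r/\varrho)^d$ indices in total.

*Occupied cells.* Fix a nonempty class $l\ge1$, and group the cells into cubic blocks of side $B\varrho$, where $B=2^{\lfloor l/2\rfloor}$. Since $2^{l-1}\eta<P\varrho$, we have $B\varrho\le2P\varrho^2/\eta\le r$. Hence at most $(4r/(B\varrho))^d$ blocks meet $r\mathbb B$.

Let $k$ be the last index of class $l$ in a block. By (6), every index $i$ of this class in the block satisfies $|g_k^\top(z_i-z_k)|\le2B^2\eta$. As $\|g_k\|>2^{l-1}\eta/\varrho$, all these points lie within $4\varrho$ of one hyperplane.

Some coordinate of the unit normal to this hyperplane has modulus at least $d^{-1/2}$. Each column of cells in that direction therefore meets the slab in at most $C_d$ cells. So at most $C_dB^{d-1}$ cells of the block contain points of class $l$.

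It follows that class $l$ has at most $C_d(l+1)2^{-l/2}(r/\varrho)^d$ indices. Summing over $l$ and substituting the value of $\varrho$ proves the claim. ∎

**Proposition 1.** Whatever the inputs, restarts and disturbances, $\#\mathcal D^j\le C\mathsf M\,2^{\alpha pj}$ at all times and for all $j\ge1$. □

*Proof.* Number the points in $\mathcal D^j$ in order of arrival. When $z_k$ arrived, level $j$ did not resolve it. Thus $F^j(z_k)$ contained two points $y,\tilde y$ with
$$e_k:=\|y-\tilde y\|>2^{1-j}s(z_k).$$
Subtract their constraints (3), and take the inner product with $(y-\tilde y)/e_k$. This yields a vector $g_k$ with $\|g_k\|\le2L$ and
$$|e_k+g_k^\top(z_i-z_k)|\le M\|z_i-z_k\|^2+2\tau_j\big(s(z_i)+s(z_k)\big)\qquad(i<k).\tag{7}$$
In the compact setting, Lemma 3 with $r=R$ and $\eta=2^{1-j}R$ gives the result.

In the global setting, stored points are nonzero. Put $\xi=8L\tau_j$, and define $r_0,r_1$ by $Mr_0=2br_1^{\varsigma-1}=\xi/2$.

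Consider first the points with $\|z_k\|\le r_0$, and put $v_k=z_k/\|z_k\|$. Subtracting the first constraints in (4) in the same way gives vectors $g_k'$ with $\|g_k'\|\le2L$ such that, among these points,
$$|g_k'^\top v_i|\le\xi\quad(i<k),\qquad g_k'^\top v_k\ge2^{2-j}L-\xi\ge2d\xi.$$
By Lemma 2 there are at most $Cj$ such points. The second constraints in (4) give the same bound for the points with $\|z_k\|\ge r_1$.

The remaining points lie in at most $Cj$ shells $r/2<\|z\|\le r$, with $r=r_1,r_1/2,\dots$. Within one shell, (7) implies (6) with $\eta=2^{1-j}Lr$. The shell therefore holds at most $C(2^j(1+r))^{d/2}$ points. Since $r_1\le C2^{j/(1-\varsigma)}$, the total is at most $C2^{jd/2}(j+r_1^{d/2})\le C2^{\alpha pj}$. ∎

### B. Study objectives

Following [11], we measure performance by counting errors of every size.

**Definition 1 (Sparse errors).** A nonnegative sequence $(v_k)$ is *sparse above* $\varepsilon_*\ge0$ if
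$$\#\{k:v_k>\varepsilon\}\le C\mathsf M\varepsilon^{-p}\qquad\text{for all }\varepsilon>C\varepsilon_*.$$
As always, $C$ is uniform over plants and runs. □

**Lemma 4.** Sparsity above $\varepsilon_*$ is preserved by finite sums and by constant multiples. For fixed $\rho\in(0,1)$, it is also preserved by the filter $\tilde v_k=\sum_{i\ge0}\rho^{|k-i|}v_i$. □

*Proof.* The first two claims follow from a union bound and a rescaling. For the third, put $B=\sum_{t\in\mathbb Z}\rho^{|t|/2}$. If $\tilde v_k>B\varepsilon$, then $v_{k+t}>\varepsilon\rho^{-|t|/2}$ for some $t\in\mathbb Z$. The number of such $k$ is at most $C\mathsf M\varepsilon^{-p}\sum_t\rho^{p|t|/2}$. ∎

Filtering a unit impulse shows that geometrically decaying sequences are sparse above $0$.

**Definition 2 (Exponential robust stability).** The closed loop is *exponentially robustly stable* with rate $\mu<1$ and margin $\theta>0$ if, for all initial states, all disturbances and all $k\ge k_0\ge0$,
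$$\|z_k\|\le C\max\Big\{\mu^{k-k_0}\|x_{k_0}\|,\ \max_{\substack{k_0\le i<k\\ \|w_i\|>\theta\|z_i\|}}\mu^{k-i}\|w_i\|\Big\}.\tag{8}$$
Here $C$ may depend on $\mu$. □

Property (8) implies exponential input-to-state stability with a linear gain. It also implies global exponential stability under any unmodeled dynamics with $\|w_k\|\le\theta\|z_k\|$.

Our objectives are to show that the excess cost is sparse and that the actual plant (1) is robustly stable.

## IV. Main Results

### A. Near-optimality

We begin with a relaxed Bellman inequality along the measured trajectory.

**Proposition 2.** Run Algorithm 1 without Step 4. Suppose that $\|w_k\|\le\tau_qs(z_k)$ for all $k$ and some $q\in\{0,1,\dots,\infty\}$. Then there is a sequence $0\le\delta_k\le C$, sparse above $\omega_q$, such that
$$W_k\le e^{\delta_k}V,\qquad c(z_k)+\gamma W_{k+1}(y_k)\le e^{\delta_k}W_k(x_k).\tag{9}$$
The constants do not depend on $q$. □

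*Proof.* On $\mathcal W$, we use the one-sided Thompson distance
$$\langle W,W'\rangle:=\inf\{t\ge0:W\le e^tW'\}.$$
It is bounded by $C$ and satisfies the triangle inequality.

*Contraction.* Take $W\in\mathcal W$ and a term of (5) with $c=c(z)>0$. Let $A=\gamma\sup_{G^j(z)}W$ and $\phi=A/(c+A)$. Then $\phi\le\lambda<1$, where $\lambda=2\gamma/(1+\gamma)$ in the compact setting and $\lambda=4aL^2/(1+4aL^2)$ in the global setting. For $t\ge0$, convexity of the exponential gives
$$c+e^{-t}A=(c+A)(1-\phi+\phi e^{-t})\ge(c+A)e^{-\lambda t}.$$
If $c(z)=0$, all terms vanish. Moreover, $\Pi$ is monotone and $\Pi(e^tW)\le e^t\Pi W$ for every nonnegative $W$. Hence
$$Q_kW\le e^{\lambda\langle W,W'\rangle}Q_kW',\qquad\langle S_kW,S_kW'\rangle\le\lambda\langle W,W'\rangle.\tag{10}$$

*Influence of the finer levels.* Let $Q^{[i]}$ be (5) restricted to $j\le i$. It depends only on $\mathcal D^1,\dots,\mathcal D^i$. Since $G^j\subseteq G^i$ for $j\ge i$,
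$$Q^{[i]}W\le QW\le e^{\omega_i}Q^{[i]}W,\tag{11}$$
whatever the finer memories contain. Step 3 leaves $Q^{[j_k]}$ unchanged, so
$$Q_{k+1}W\le e^{\omega_{j_k}}Q_kW.\tag{12}$$

*Validity of the levels up to $q$.* Let $j\le q$. Take $\Theta=Df(z)$ in (3), and $\Theta'=Df(0)$, $\Theta''=\Theta_\infty$ in (4). Taylor's inequality and the disturbance bound then give
$$f(z)\in G_k^j(z)\ \text{ for all }z,\qquad y_k\in G_k^j(z_k).$$
If also $j\le\jmath_k(z)$, then (2) gives $\sup_{G_k^j(z)}V\le V(f(z))+\omega_jc(z)$. Thus $Q_k^{[q]}V(z)\le c(z)+\gamma V(f(z))$, and (11) yields
$$\inf_uQ_kV(x,u)\le e^{\omega_q}V(x).\tag{13}$$
Next, select the term $j=\min\{j_k,q\}$ in (5), taking a limit if this index is infinite. This gives
$$c(z_k)+\gamma W(y_k)\le e^{\omega_{\min\{j_k,q\}}}Q_kW(z_k).\tag{14}$$

*Error recursions.* In the spirit of the analysis of modified PI [17], we track
$$r_k=\langle S_kW_k,W_k\rangle,\qquad o_k=\langle W_k,V\rangle,\qquad\zeta_k=\nu_k+\omega_{\min\{j_k,q\}}.$$
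By (10), $\langle S_k^{t+1}W_k,S_k^tW_k\rangle\le\lambda^tr_k$. Therefore
$$\max\{\langle W_{k+1},W_k\rangle,\langle W_{k+1},S_kW_k\rangle\}\le\frac{r_k}{1-\lambda},\qquad\langle S_kW_{k+1},W_{k+1}\rangle\le\lambda r_k.\tag{15}$$
Comparing $h_{k+1}$ with $h_k$ in Step 1 and using (12) gives $S_{k+1}W_{k+1}\le e^{\zeta_k}S_kW_{k+1}$. Step 1, (10) and (13) give
$$Q_kW_k(x,h_k(x))\le e^{\zeta_k+\lambda o_k}V(x).\tag{16}$$
Combining these two facts with (15), we obtain
$$r_{k+1}\le\lambda r_k+\zeta_k,\qquad o_{k+1}\le\lambda o_k+\zeta_k+\frac{r_k}{1-\lambda}.\tag{17}$$

Since $V\le\overline W$, (16) also shows that
$$Q_kW_k(z_k)\le e^{\zeta_k+o_k}\min\{Q_kW_k(z_k),\overline W(x_k)\}\le e^{\zeta_k+o_k}S_kW_k(x_k)\le e^{\zeta_k+o_k+r_k}W_k(x_k).$$
Together with (14) and (15), this proves (9) for the bounded sequence
$$\delta_k=2\zeta_k+o_k+\frac{2r_k}{1-\lambda}.$$

*Sparsity.* Each instant with $j_k=j<\infty$ adds a sample to $\mathcal D^{j+1}$. For $\varepsilon>\omega_q$, Proposition 1 therefore gives
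$$\#\{k:\omega_{\min\{j_k,q\}}>\varepsilon\}\le\sum_{j:\,\omega_j>\varepsilon}C\mathsf M2^{\alpha pj}\le C\mathsf M\varepsilon^{-p}.$$
So $\zeta$ is sparse above $\omega_q$. By (17) and Lemma 4, so are $r$, $o$ and $\delta$. ∎

**Theorem 1.** Under Assumptions 1 and 2, let $\bar w=\sup_k\|w_k\|$. For every sequence of restarts and every $\varepsilon>C\bar w^\alpha$, Algorithm 1 satisfies
$$\#\{k:J_k>V_\gamma^\star(x_k)+\varepsilon\}\le C(1+M)^{d/2}\varepsilon^{-d/(2\alpha)}.\tag{18}$$
In particular, $J_k-V_\gamma^\star(x_k)\to0$ if there are no disturbances or restarts. □

*Proof.* If $\bar w>\tau_0R$, the claim is trivial for large $C$, because $J_k\le1/(1-\gamma)$. Otherwise take the largest $q\le\infty$ with $\tau_qR\ge\bar w$. Then $\omega_q\le C\bar w^\alpha$.

Put $U_k=W_k-1/(1-\gamma)\ge0$. Since $W_k$ and $\delta_k$ are bounded, (9) implies
$$U_k\le V_\gamma^\star+C\delta_k,\qquad\ell(z_k)+\gamma U_{k+1}(y_k)\le U_k(x_k)+C\delta_k.\tag{19}$$
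Summing with weights $\gamma^t$ up to the next restart gives
$$J_k\le V_\gamma^\star(x_k)+C\sum_{t\ge0}\gamma^t\delta_{k+t}.$$
The last sum is sparse above $\omega_q$ by Lemma 4. ∎

**Remark 2.** Theorem 1 of [1] bounds an estimated value, up to an assumed model error. Bound (18) concerns the cost paid on the plant. Its floor involves only the external disturbance, whose size the algorithm does not know. □

### B. Robust stability

In the compact setting, we use the stability conditions of [1], [3], imposed on the plant only. Let $\sigma:\Omega\to\mathbb R_{\ge0}$ be a continuous function that vanishes exactly on the target set.

**Assumption 4.** There exist a continuous $\Gamma\ge0$, functions $\alpha_\Gamma,\bar\alpha_\Gamma,\bar\alpha_V\in\mathcal K_\infty$ and $\gamma^\star\in(0,\gamma)$ such that
$$V_\gamma^\star\le\bar\alpha_V\circ\sigma,\qquad\Gamma\le\bar\alpha_\Gamma\circ\sigma,\qquad(1-\gamma^\star)\bar\alpha_V\le\alpha_\Gamma,$$
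and $\Gamma(f(x,u))-\Gamma(x)\le-\alpha_\Gamma(\sigma(x))+\ell(x,u)$ on $Z$. □

Let $\varpi$ denote the modulus of continuity of $\Gamma$ on $\Omega$.

**Theorem 2.** Under Assumptions 1, 2 and 4, there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$, determined by $\gamma$ and the data of Assumption 4, with the following property. For every run and every $\varepsilon>C\bar w^\alpha$, there is a set $E$ of at most $C\mathsf M\varepsilon^{-p}$ instants such that
$$\sigma(x_k)\le\max\big\{\beta(\sigma(x_{k_0}),k-k_0),\ \chi(\varepsilon+\varpi(\bar w))\big\}\tag{20}$$
whenever $[k_0,k]$ avoids $E$ and contains no restart. Without disturbances or restarts, $\sigma(x_k)\to0$. □

*Proof.* Define
$$\alpha_Y=\frac{\gamma-\gamma^\star}{1-\gamma^\star}\alpha_\Gamma,\qquad\bar\alpha_Y=\bar\alpha_V+\bar\alpha_\Gamma,\qquad\tilde\alpha=\alpha_Y\circ\bar\alpha_Y^{-1}.$$
Put $Y_k=\gamma U_k(x_k)+\Gamma(x_k)$. By (19) and Assumption 4, there is $C_1\le C$ such that, with $e_k=C_1\delta_k+\varpi(\bar w)$,
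$$0\le\gamma U_{k+1}(y_k)+\Gamma(y_k)\le Y_k-\alpha_Y(\sigma(x_k))+e_k,\qquad Y_k\le\bar\alpha_Y(\sigma(x_k))+e_k.$$
Let $E=\{k:C_1\delta_k>\varepsilon\}$, which has the stated size by Proposition 2. Put $\bar e=\varepsilon+\varpi(\bar w)$ and $v_i=(Y_i-\bar e)^+$. On $[k_0,k]$ we then have
$$\alpha_Y(\sigma(x_i))-2\bar e\le v_i\le\bar\alpha_Y(\sigma(x_i)),\qquad v_{i+1}\le(v_i-\tilde\alpha(v_i)+\bar e)^+\quad(i<k).$$

The interval $[0,\tilde\alpha^{-1}(2\bar e)+\bar e]$ is invariant for this recursion. If $v_k$ lies outside it, then so do $v_{k_0},\dots,v_{k-1}$, and each step decreases $v_i$ by at least $\tilde\alpha(v_i)/2$. In that case
$$v_k+\tfrac12(k-k_0)\tilde\alpha(v_k)\le v_{k_0}.$$
Let $\tilde\beta(\cdot,t)$ be the inverse of $v\mapsto v+t\tilde\alpha(v)/2$, so that $\tilde\beta\in\mathcal{KL}$. In both cases, (20) holds with
$$\beta(v,t)=\alpha_Y^{-1}\big(2\tilde\beta(\bar\alpha_Y(v),t)\big),\qquad\chi(v)=\alpha_Y^{-1}\big(\tilde\alpha^{-1}(2v)+4v\big).$$
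For the last claim, take $k_0$ beyond $E$, let $k\to\infty$, and then let $\varepsilon\to0$. ∎

We now turn to the global setting. Here no invariant compact set is assumed, and the stability estimate has no exceptional instants.

**Theorem 3.** Under Assumptions 1 and 3, put $\mu_\star=\sqrt{\kappa/\gamma}$ and fix $\mu\in(\mu_\star,1)$. There exist $N$, $\theta>0$ and $C$, depending only on $\mu$ and the known constants, for which Algorithm 1 has the following properties.

- **(i)** The closed loop is exponentially robustly stable with rate $\mu$ and margin $\theta$.
- **(ii)** Suppose that $\|w_k\|\le\vartheta\|z_k\|$ for all $k$ and some $\vartheta\in[0,\theta]$. Then, for every $\varepsilon>C\vartheta^\alpha$,
$$\#\{k:J_k>(1+\varepsilon)V_\gamma^\star(x_k)\}\le C\varepsilon^{-p}.$$

The algorithm does not use $\vartheta$. □

*Proof.* Let $C_0$ be the constant in Definition 1 for the sequence $\delta$ of Proposition 2. Put $\varepsilon_0=\ln(\gamma\mu^2+1/a)$, which is positive because $\mu>\mu_\star$. Choose a finite $q_0$ with $C_0\omega_{q_0}<\varepsilon_0$, and set
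$$\theta=2L\tau_{q_0},\qquad N=\lceil C_0\mathsf M\varepsilon_0^{-p}\rceil.$$
Call an instant $k$ *quiet* if $\|w_k\|\le\theta\|z_k\|$.

*Quiet intervals with a fresh start.* Consider an interval of quiet instants that begins with empty memories and a zero counter. Shift time so that it begins at $0$, which only tightens the tolerance in Step 1. Until a first erasure, the run agrees with a run without Step 4 whose disturbance vanishes after the interval. Proposition 2 applies to that run with $q=q_0$.

Since $c(z_k)\ge W_k(x_k)/a$, (9) gives
$$\gamma W_{k+1}(x_{k+1})\le(e^{\delta_k}-1/a)W_k(x_k).$$
A failure therefore requires $\delta_k>\varepsilon_0$, which happens at most $N$ times. So the interval contains at most $N$ failures and no erasure.

*Arbitrary quiet intervals.* The memories may now have been corrupted by earlier disturbances. By Step 4, at most $N+1$ failures occur up to and including the first erasure in the interval. By the preceding argument, at most $N$ occur after it. Thus every quiet interval contains at most $2N+1$ failures.

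*Growth at a failure.* Whatever the memories contain, (5) and Step 1 give
$$e^{-\omega_0}\|z_k\|^2\le Q_kW_k(z_k)\le e\,Q_kW_k(x_k,0)\le e(1+4aL^2)\|x_k\|^2.\tag{21}$$
At a quiet instant, $\|x_{k+1}\|\le2L\|z_k\|$. Hence $W_{k+1}(x_{k+1})\le\Lambda W_k(x_k)$, where $\Lambda=4aL^2e^{1+\omega_0}(1+4aL^2)$. If all instants in $[k_0,k)$ are quiet, it follows that
$$\|x_k\|^2\le a(\Lambda/\mu^2)^{2N+1}\mu^{2(k-k_0)}\|x_{k_0}\|^2.\tag{22}$$

*Proof of (i).* We split time according to the relative size of the disturbance, as is done for linear plants in [6]. If $[k_0,k)$ is quiet, then (21) and (22) give (8). Otherwise, let $i$ be its last instant that is not quiet. Then
$$\|x_{i+1}\|\le L\|z_i\|+\|w_i\|\le(1+L/\theta)\|w_i\|.$$
Applying (22) on $[i+1,k)$ and then (21) gives (8).

*Proof of (ii).* All instants are quiet, so no erasure occurs. Apply Proposition 2 with the largest $q\le\infty$ such that $2L\tau_q\ge\vartheta$. Then $\omega_q\le C\vartheta^\alpha$, and (9) implies
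$$W_k\le(1+C\delta_k)V_\gamma^\star,\qquad\ell(z_k)+\gamma W_{k+1}(x_{k+1})\le W_k(x_k)+C\delta_k\|x_k\|^2.$$
Sum with weights $\gamma^t$, and use (22) together with $\|x_k\|^2\le V_\gamma^\star(x_k)$. This gives
$$J_k\le\Big(1+C\sum_{t\ge0}\mu^{2t}\delta_{k+t}\Big)V_\gamma^\star(x_k).$$
Lemma 4 now proves (ii). ∎

**Remark 3.** Theorem 2 of [1] states practical stability on a compact set after a threshold number of iterations, for $\gamma$ in a window $(\gamma^\star,\gamma_0)$. Under Assumption 3, Theorem 3 gives a global exponential estimate from time zero, for arbitrary disturbances, and it includes $\gamma=1$. Its condition $\gamma>1-1/a$ is the lower threshold obtained for a known model in [3, Corollary 1]. The cost of learning appears in the overshoot constant in (22), which can be very large. □

### C. Sharpness

**Theorem 4.**

- **(i)** Fix $n_x,n_u\ge1$, $\gamma\in(0,1)$ and $L>0$ with $\gamma L\ne1$. There exist $\Omega,\mathcal U,\ell$ as in Assumption 2 and $c_0,M_0>0$ such that the following holds for $M\ge M_0$ and all sufficiently small $\varepsilon$. For every causal, possibly randomized, controller, some undisturbed plant satisfying Assumption 1 and some restart schedule make the expected left side of (18) at least $c_0M^{d/2}\varepsilon^{-d/(2\alpha)}$. With restarts, disturbances of size at most $\varepsilon^{1/\alpha}/c_0$ can make it infinite.
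- **(ii)** No controller achieves (8) over the class of Assumption 3 with $\mu<\mu_\star$. If $\gamma\le\kappa$ were allowed, the class would contain an unstabilizable plant.
- **(iii)** If $\varsigma=1$ is allowed in Assumption 3, there are absolute constants $L,M,a,b$ with the following property. For every deterministic causal controller, some undisturbed scalar plant in the class has $|x_k|\ge4^k$ from $x_0=1$. □

*Proof.* (i) Let $\Omega=[0,4]\times[0,1]^{n_x-1}$, $\mathcal U=[0,1]^{n_u}$ and $\ell=(1-x^1)^+$, where $x^1$ is the first coordinate. Fix a smooth $\varphi:[0,4]\to[0,1]$ with $|\varphi'|\le L$ that vanishes on $[3,4]$ and equals $Lv$ on some $[0,v_0]$, $0<v_0<1$. Put $M_0=\max|\varphi''|$.

Divide $[3,4]\times[0,1]^{n_x-1}$ and $\mathcal U$ into cubes of side $1/n$. Assign an input cube $\pi(i)$ to each state cube $i$. Inside each product cube $i\times\pi(i)$, place a rescaled copy of a fixed smooth nonnegative bump, with maximum $t=c_1M/n^2$ at the center. Here $c_1$ depends only on $d$ and makes the Hessian norm at most $M$. Let $g_\pi$ be the sum of these bumps, and define
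$$f_\pi(z)=(\varphi(x^1)+g_\pi(z),0,\dots,0).$$
For large $n$, we have $t\le v_0$ and $\|Dg_\pi\|\le L$. Since $\varphi$ vanishes wherever $g_\pi$ is supported, Assumption 1 holds.

Start at the center $\bar x_i$ of state cube $i$. An input outside the interior of $\pi(i)$ is called a *miss*. It sends the state to the fixed point $0$ and has infinite-horizon cost $\gamma/(1-\gamma)$.

The central input of $\pi(i)$ instead leads to $x^1=t$. Take $K=0$ if $\gamma L<1$, and otherwise take the least $K$ with $L^Kt>v_0$. The stage cost at time $K+1$ is then $1-L^Kt$. In the second case, $(\gamma L)^Kt=(L^Kt)^{1-\alpha}t^\alpha$. In both cases,
$$V_\gamma^\star(\bar x_i)\le\frac\gamma{1-\gamma}-\gamma^{K+1}L^Kt\le\frac\gamma{1-\gamma}-\gamma v_0t^\alpha.\tag{23}$$

Choose the largest $n$ with $\gamma v_0t^\alpha\ge3\varepsilon$. Then $n$ has order $M^{1/2}\varepsilon^{-1/(2\alpha)}$ and $t$ has order $\varepsilon^{1/\alpha}$. Use episodes of a length $T$ with $\gamma^T/(1-\gamma)\le\varepsilon$. By (23), every miss is counted on the left side of (18).

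Draw the $\pi(i)$ independently and uniformly, and run $\lfloor n^{n_u}/2\rfloor$ episodes from each $\bar x_i$ in turn. After the first step of an episode, $x^1\le1$, so the remaining steps reveal nothing further about $\pi$.

Condition on the controller's randomness and on $\pi(i')$ for $i'\ne i$. As long as it misses, the controller tries a fixed list of inputs at $\bar x_i$. All of them miss with probability at least $1/2$. For $n\ge2$, the expected number of misses is therefore at least $n^d/6$, and some fixed $\pi$ attains this bound.

Finally, a disturbance that cancels $g_\pi$ has size at most $t$. It gives every episode the cost of a miss, so the count is infinite if the episodes are repeated forever.

(ii) The plant $f(x,u)=\mu_\star x$ has $V_\gamma^\star(x)=a\|x\|^2$ and decays at rate $\mu_\star$ under every input. If $\gamma\le\kappa$, the plant $f(x,u)=x$ has $V_\gamma^\star(x)=\|x\|^2/(1-\gamma)\le a\|x\|^2$.

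(iii) We use an elementary form of the adversary argument of Xie and Guo [18]. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $0\le\psi\le1=\psi(0)$. Run the controller against the recursion $x_{k+1}=4\epsilon_k|x_k|+u_k$, where $\epsilon_k\in\{-1,1\}$ satisfies $\epsilon_ku_k\ge0$. Then $|x_{k+1}|\ge4|x_k|$, so the terms of
$$g(x)=\sum_k4\epsilon_k|x_k|\,\psi\Big(\frac{x-x_k}{|x_k|}\Big)$$
have disjoint supports. The plant $f(x,u)=g(x)+u$ therefore reproduces this trajectory.

It satisfies $|g(x)|\le8|x|$, $|g'|\le4\max|\psi'|$ and $|g''|\le4\max|\psi''|$. The input $u=-g(x)$ shows that $V_\gamma^\star(x)\le65x^2$. ∎

**Remark 4.** In the proof of (i), removing the bumps changes the dynamics by at most $t$ and the optimal value by at least $\gamma v_0t^\alpha$. When $\gamma L>1$, we have $\alpha<1$. A uniform one-step error bound alone therefore does not imply the linear value estimate in [1, Proposition 1]. This explains the exponent $\alpha$ in our results, none of which relies on a statement of [1]. □

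## V. Examples

The two plants simulated in [1] have the form
$$f(x,u)=\begin{bmatrix}x_2\\-2x_1-\rho_1x_2+\sin x_1+\rho_2u\end{bmatrix},\qquad\ell=\|x\|^2+u^2,$$
with $(\rho_1,\rho_2)=(3,1)$ and $(0.5,0.2)$. Both admit $L=5$, $M=b=1$ and $\varsigma=0$.

Choosing $u$ to cancel the second component drives the state to zero in two steps. Since $|2x_1-\sin x_1|\le3|x_1|$, this gives
$$V_\gamma^\star(x)\le\Big(2+\frac{18+\rho_1^2}{\rho_2^2}\Big)\|x\|^2\le459\|x\|^2.$$
For any $\gamma\in(458/459,1]$, a single instance of Algorithm 1 thus achieves (8) for both plants on all of $\mathbb R^2$, without offline training. The estimate holds along every realization of the unbounded disturbance used in [1]. The value $\gamma=0.7$ used there lies outside the range certified by this bound.

To see why the identification step was changed, consider $f(x,u)=2x+u$, which satisfies Assumption 3 with $a=5$ when $\gamma>4/5$. Initialize the RLS scheme of [1] with $\hat B_0=0$, a diagonal covariance and zero input. Its control law [1, Eq. (27)] returns $u_k=0$ whenever $\hat B=0$. The input increments then vanish, $\hat B$ is never updated, and $x_k=2^kx_0$. For that scheme, the hypotheses on the identified model cannot simply be dropped.

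## VI. Conclusions

We have shown that incremental PI can be certified from assumptions on the plant alone, once its data are stored by accuracy level and used optimistically. With known smoothness bounds on a compact invariant set, the number of suboptimal instants has the best possible order when restarts are allowed and $\gamma L\neq1$. On the whole space, Assumption 3 yields exponential robust stability throughout learning, and asymptotic optimality in the absence of disturbances. The best exponent in Theorem 3(ii), moderate overshoot bounds, and implementations with finitely parametrized critics remain open.

## References

[1] Q. Meng, F. Wang, and L. Zhao, "Incremental policy iteration for unknown nonlinear systems with stability and performance guarantees," arXiv:2508.21367, 2025.

[2] M. Granzotto, O. Lindamulage De Silva, R. Postoyan, D. Nešić, and Z.-P. Jiang, "Policy iteration: for want of recursive feasibility, all is not lost," arXiv:2210.14459, 2022.

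[3] J. de Brusse, M. Granzotto, R. Postoyan, and D. Nešić, "Policy iteration for discrete-time systems with discounted costs: stability and near-optimality guarantees," arXiv:2403.19007, 2024.

[4] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[5] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[6] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability," *Math. Control Signals Syst.*, vol. 30, 2018.

[7] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[8] A. P. Vinod, A. Israel, and U. Topcu, "On-the-fly control of unknown nonlinear systems with sublinear regret," arXiv:2206.11103, 2022.

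[9] L. F. Yang, C. Ni, and M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

[10] D. Maran, A. M. Metelli, M. Papini, and M. Restelli, "No-regret reinforcement learning in smooth MDPs," arXiv:2402.03792, 2024.

[11] C. Dann, T. Lattimore, and E. Brunskill, "Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning," arXiv:1703.07710, 2017.

[12] J. He, D. Zhou, and Q. Gu, "Uniform-PAC bounds for reinforcement learning with linear function approximation," arXiv:2106.11612, 2021.

[13] Y. Wu, J. He, and Q. Gu, "Uniform-PAC guarantees for model-based RL with bounded eluder dimension," arXiv:2305.08350, 2023.

[14] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

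[16] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Advances in Neural Information Processing Systems*, 2013.

[17] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, and M. Geist, "Approximate modified policy iteration and its application to the game of Tetris," *J. Mach. Learn. Res.*, vol. 16, 2015.

[18] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.
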